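# Pliable Private Information Retrieval with Overlapping Classes: Sharp Capacity Bounds from Fractional Covers

Claude

*Autonomous unpublished manuscript*

## Abstract

In pliable private information retrieval (PPIR), a user wants *any* one message from a desired class and must hide that class from each of $n\ge 2$ noncolluding replicated databases. For disjoint classes, the capacity is known to equal that of classical private information retrieval (PIR) with one message per class. We study arbitrary, publicly known, overlapping classes. Write the zero-error capacity as $(1-1/n)/(1-n^{-\kappa})$, so that $\kappa$ is the effective number of messages. For every class system we prove
$$\tau^*\le\kappa\le\frac{n-1}{\ln n}\,\tau^*,$$
where $\tau^*$ is the fractional covering number of the classes. We obtain the exact capacity whenever the fractional and integral covering numbers agree. Both constants are optimal. Moreover, for each fixed $n$, it is NP-hard to approximate $\kappa$ within any constant factor below $(n-1)/\ln n$. Hence no efficiently computable parameter has a better constant guarantee than $\tau^*$, unless P $=$ NP. Our scheme keeps $\kappa$ bounded even for families of class systems that need arbitrarily many representative messages. For every fixed class system, it attains the optimal excess over rate $1-1/n$ up to a factor $1+o(1)$ as $n\to\infty$. For three messages classified by pairs, it is exactly optimal for every $n\ge2$.

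## I. Introduction

A user of a content library often asks for a kind of item, such as a comedy or an article about elections, and is indifferent among the items of that kind. What she needs to hide is the kind. Obead and Kliewer [1] formalized this task as pliable private information retrieval (PPIR), combining private information retrieval (PIR) [2] with the flexible demands of pliable index coding [3].

They showed that for $\Gamma$ disjoint classes and $n$ noncolluding databases the capacity is $(1-1/n)/(1-n^{-\Gamma})$. This is the Sun–Jafar capacity [4] for $\Gamma$ messages. It is achieved by choosing one representative of each class and running PIR on the representatives. The subsequent work on PPIR with side information [5], [6] also assumes disjoint classes.

However, a film has several genres and an article has several topics. When classes overlap, one can still run PIR on a smallest set of messages that meets every class. This raises two questions. Can pliability achieve more than this reduction to PIR? If so, which property of the classes takes the place of their number?

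**Example 1.** Two databases store three messages, and the classes are $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$.

- Two representatives are needed to meet all three classes. PIR on two messages has rate $2/3$.
- The scheme of this paper uses all three messages and lets the user's private randomness decide which one is decoded. It has rate $13/18$, which we prove optimal.

The difference grows with the overlap. Suppose that the classes are all the $k$-subsets of $2k$ messages. Then $k+1$ representatives are needed, and the rate of PIR on them tends to $1/2$. Our scheme has rate above $0.578$ for every $k$.

Overlapping demands have appeared in other PIR models. In private search [7] and private structured-subset retrieval [8], the user must obtain *all* messages in the desired set. The converses there condition on one demand set after another. In PPIR the decoded message may already lie in the sets conditioned on, so this argument directly exploits only pairwise disjoint classes. Latent-variable PIR [9] also hides an attribute of the retrieved message, but that message is prescribed and is not chosen by the protocol. A fractional covering number appears in [10] for a different set system, namely the colluding sets of databases.

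Our scheme builds on the PIR codes of [11], [12], in which each database returns at most one linear combination. Sparse or nonuniform queries were used in [13], [14] at the price of leakage, whereas here privacy remains perfect. Our converse combines the basic entropy step of [4] with the Margulis–Russo derivative formula [15], in a way reminiscent of the continuous greedy analysis in [16]. Our hardness proof starts from Label Cover [17], [18] and includes a standard list-decoding step, as in [19].

### A. Main Contributions

We consider zero-error retrieval of one message from $n\geq2$ noncolluding replicated databases, with publicly known classes. Let $\kappa$ be the effective number of messages, and let $\tau$ and $\tau^*$ be the integral and fractional covering numbers. All three are defined in Section II. Put $c_n=(n-1)/\ln n$, so that $c_2\approx1.443$.

- We prove the converse $\kappa\ge\tau^*$ for all protocols, linear or not, and construct a scheme that gives $\kappa\le\min\{\tau,c_n\tau^*\}$ (Theorem 1). This settles the capacity whenever $\tau=\tau^*$.
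- We show that $c_n$ cannot be lowered, and that approximating $\kappa$ within any smaller constant factor is NP-hard (Theorem 2).
- For every fixed class system, we determine the leading term of the excess of the capacity over $1-1/n$ as $n\to\infty$ (Theorem 3). We also find the exact capacity of the three-message system of Example 1 for all $n\ge 2$ (Theorem 4).

Section II defines the problem. Section III proves the capacity bounds, and Section IV proves that they are optimal. Section V gives the finer results, and Section VI concludes.

## II. Preliminaries

### A. Notation

Let $[a]=\{1,\dots,a\}$ and $(x)^+=\max\{x,0\}$. For a set $\mathcal B$, we abbreviate $\mathcal B\cup\{m\}$ to $\mathcal B+m$ and $\mathcal B\setminus\{m\}$ to $\mathcal B-m$. We write $W^{\mathcal B}=\{W^{(m)}:m\in\mathcal B\}$. Entropies are in $p$-ary units.

### B. System Model

Each of $n\ge2$ noncolluding databases stores $f$ independent messages $W^{(1)},\dots,W^{(f)}$, each uniform on $\mathbb F_p^L$. A *class system* is a list $\mathcal H=(\mathcal M_1,\dots,\mathcal M_\Gamma)$ of nonempty subsets of $[f]$, which may intersect arbitrarily.

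Unlike [1], we assume that the user knows $\mathcal H$. Our converses also hold for a user who knows less.

A *cover* is a subset of $[f]$ that meets every class, and $\tau$ is the smallest size of a cover. A *fractional cover* is a vector $x\in\mathbb R_{\ge0}^f$ with $\sum_{m\in\mathcal M_\gamma}x_m\ge1$ for all $\gamma$. The smallest value of $\sum_m x_m$ over fractional covers is $\tau^*$. By linear programming duality,
$$
\tau^*=\max\Big\{\sum_{\gamma}y_\gamma:\ y\ge0,\ \sum_{\gamma:\,m\in\mathcal M_\gamma}y_\gamma\le1\ \text{ for all }m\Big\}. \tag{1}
$$

### C. Problem Statement

A user who desires class $\gamma$ draws a tuple
$$\Omega^{(\gamma)}=\big(\theta^{(\gamma)},Q_1^{(\gamma)},\dots,Q_n^{(\gamma)}\big),\qquad \theta^{(\gamma)}\in\mathcal M_\gamma,$$
from a finite set, independently of the messages. She sends $Q_j^{(\gamma)}$ to database $j$, which returns $A_j^{(\gamma)}=a_j(Q_j^{(\gamma)},W^{[f]})$ for a fixed function $a_j$. For all $\gamma,\gamma'\in[\Gamma]$ and $j\in[n]$, we require
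$$
\text{[Privacy]}\qquad Q_j^{(\gamma)}\sim Q_j^{(\gamma')}, \tag{2}
$$
$$
\text{[Correctness]}\qquad H\big(W^{(\theta^{(\gamma)})}\,\big|\,A_1^{(\gamma)},\dots,A_n^{(\gamma)},\Omega^{(\gamma)}\big)=0. \tag{3}
$$
Condition (2) is equivalent to the requirement that the law of $(Q_j^{(\gamma)},A_j^{(\gamma)},W^{[f]})$ not depend on $\gamma$. The decoded index may be correlated with the queries in any way.

### D. Performance Metric

**Definition 1.** The download cost of a protocol is $D=\sum_jH(A_j^{(\gamma)}|Q_j^{(\gamma)})$, and its rate is $R=L/D$. The capacity $C$ is the supremum of $R$ over all $L$ and all protocols. The *saving* $\Delta$ and the *effective number of messages* $\kappa$ are defined by
$$
C=\frac{1-1/n}{1-\Delta},\qquad \Delta=n^{-\kappa}. \tag{4}
$$

Rate $1-1/n$ is achievable for any library [11], so $\Delta$ is the fraction of that baseline download which can be saved.

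In [1] the cost is $\sum_jH(A_j^{(\gamma)})$, which is at least $D$. For our scheme the two costs differ by at most $n\log_p2$, and $L$ can be arbitrarily large. Hence all our capacity results hold under either convention.

### E. Special Cases

If the classes are the $f$ singletons, the problem is classical PIR and $\kappa=f$ [4]. If the classes are disjoint, it is the single-message problem of [1] and $\kappa=\Gamma$. In both cases $\kappa=\tau=\tau^*$.

## III. PPIR with Overlapping Classes

The main capacity result is the following.

**Theorem 1.** *For every class system, every $n\ge2$ and every fractional cover $x$,*
$$
\tau^*\le\kappa\le\sum_{m=1}^f\log_n\big(1+(n-1)x_m\big). \tag{5}
$$
*In particular, $\kappa\le\min\{\tau,c_n\tau^*\}$, and*
$$
\frac{1-1/n}{1-e^{-(n-1)\tau^*}}\le C\le\frac{1-1/n}{1-n^{-\tau^*}}. \tag{6}
$$

**Corollary 1.** *If $\tau=\tau^*$, then $C=(1+1/n+\dots+1/n^{\tau-1})^{-1}$.*

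**Corollary 2.** *For fixed $n\geq2$, the capacities of a sequence of class systems tend to $1-1/n$ if and only if $\tau^*\to\infty$.*

**Remark 1.** Corollary 1 covers every system with a totally unimodular incidence matrix, such as a system of intervals. It also covers some systems in which no two classes are disjoint. For instance, let $\Gamma$ be even, and for each pair of classes let there be one message that belongs to exactly those two. A perfect matching of the classes gives $\tau\le\Gamma/2$, and $y_\gamma=1/2$ in (1) gives $\tau^*\ge\Gamma/2$.

We first introduce the set function used in all our converses. Fix a protocol. For an outcome $\omega=(\theta,q_1,\dots,q_n)$ of positive probability and a set $\mathcal B\subseteq[f]$, define
$$
\phi_\omega(\mathcal B)=1-\frac{1-1/n}{L}\sum_{j=1}^nH\big(a_j(q_j,W^{[f]})\,\big|\,W^{\mathcal B}\big),\qquad
\Phi(\mathcal B)=\mathbb E\,\phi_{\Omega^{(\gamma)}}(\mathcal B). \tag{7}
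$$
These functions may take negative values.

**Lemma 1.** *For every protocol and every such $\omega$:*

1. *$\phi_\omega$ is nondecreasing, and $\phi_\omega([f])=1$.*
2. *The increment $\phi_\omega(\mathcal B+m)-\phi_\omega(\mathcal B)$ is nondecreasing in $\mathcal B\subseteq[f]-m$.*
3. *If $\theta\notin\mathcal B$, then $\phi_\omega(\mathcal B+\theta)\ge n\,\phi_\omega(\mathcal B)$.*
4. *$\Phi$ does not depend on $\gamma$, and $\Phi(\emptyset)=1-(1-1/n)/R$.*

The proof is in Appendix A. By part 4, $\Delta$ is the supremum of $\Phi(\emptyset)$ over all protocols.

**Lemma 2.** *If $\mathcal B\cap\mathcal M_\gamma=\emptyset$, then*
$$
\sum_{m\in\mathcal M_\gamma}\big[\Phi(\mathcal B+m)-\Phi(\mathcal B)\big]\ge(n-1)\Phi(\mathcal B). \tag{8}
$$
*If every class has at most $k$ members and $\beta_k=1+(n-1)/k$, then*
$$
\Phi(\mathcal B)\le\beta_k^{-(\tau-|\mathcal B|)}\qquad\text{whenever }|\mathcal B|\le\tau. \tag{9}
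$$

The proof is in Appendix B.

### A. Converse proof of Theorem 1

Part 3 of Lemma 1 gains a factor $n$ when the decoded message is revealed. However, that message is random and may depend on the queries. We therefore reveal all messages gradually and at the same speed.

*Proof.* For $t\in[0,1]$, let $\mathcal B_t$ contain each index with probability $t$, independently of everything else. Define
$$
F(t)=\mathbb E\,\Phi(\mathcal B_t),\qquad J_m(t)=\mathbb E\big[\Phi(\mathcal B_t+m)-\Phi(\mathcal B_t-m)\big]\ge0.
$$
Then $F(0)=\Phi(\emptyset)$ and $F(1)=1$. The expectation of $\Phi$ is affine in the inclusion probability of each index $m$, with slope $J_m$. The chain rule thus gives the Margulis–Russo formula
$$
F'(t)=\sum_{m=1}^fJ_m(t). \tag{10}
$$

Fix $\gamma$ and an outcome $\omega$ of $\Omega^{(\gamma)}$ with decoded index $\theta$. Taking expectations over $\mathcal B_t$ only, put
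$$\alpha_0=\mathbb E\,\phi_\omega(\mathcal B_t-\theta),\qquad \alpha_1=\mathbb E\,\phi_\omega(\mathcal B_t+\theta).$$
Then
$$
\begin{aligned}
\mathbb E\,\phi_\omega(\mathcal B_t)&=\alpha_0+t(\alpha_1-\alpha_0)\\
&\overset{(a)}{\le}\Big(t+\frac1{n-1}\Big)(\alpha_1-\alpha_0)\\
&\overset{(b)}{\le}\Big(t+\frac1{n-1}\Big)\sum_{m\in\mathcal M_\gamma}\mathbb E\big[\phi_\omega(\mathcal B_t+m)-\phi_\omega(\mathcal B_t-m)\big].
\end{aligned}
$$
Step (a) is equivalent to $\alpha_1\ge n\alpha_0$, which follows from part 3 of Lemma 1. Step (b) holds because $\theta\in\mathcal M_\gamma$ and all terms in the sum are nonnegative.

The last expression no longer singles out $\theta$. Averaging over $\omega$ and using part 4 of Lemma 1, we obtain
$$
F(t)\le\Big(t+\frac1{n-1}\Big)\sum_{m\in\mathcal M_\gamma}J_m(t)\qquad\text{for every }\gamma. \tag{11}
$$

Let $y$ be optimal in (1). Multiply (11) by $y_\gamma$ and sum over $\gamma$. Each $J_m(t)$ receives total weight at most one, so (10) gives
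$$
\tau^*F(t)\le\Big(t+\frac1{n-1}\Big)F'(t).
$$
This says that $F(t)\,(1+(n-1)t)^{-\tau^*}$ is nondecreasing. Comparing $t=0$ with $t=1$ yields $\Phi(\emptyset)\le n^{-\tau^*}$. Hence $\kappa\ge\tau^*$. ∎

### B. Achievability of Theorem 1

Call $w:2^{[f]}\to\mathbb R_{\ge0}$ an *admissible weight* if $w(\emptyset)=1$ and
$$
\sum_{m\in\mathcal M_\gamma}w(\mathcal U+m)\ge(n-1)\,w(\mathcal U)\qquad\text{whenever }\mathcal U\cap\mathcal M_\gamma=\emptyset. \tag{12}
$$
Let $Z=\sum_{\mathcal U}w(\mathcal U)$.

**Lemma 3.** *Every admissible weight yields a protocol of rate $(1-1/n)/(1-1/Z)$. Hence $\Delta\ge1/Z$.*

*Proof.* Choose any $r$ with $p^r\ge3$, and put $\mathbb F=\mathbb F_{p^r}$ and $L=r(n-1)$. View each message as a vector in $\mathbb F^{n-1}$.

A query to database $j$ is a list of coefficient vectors $\mathbf v_{j,1},\dots,\mathbf v_{j,f}\in\mathbb F^{n-1}$. Its *support* is $\{m:\mathbf v_{j,m}\ne0\}$. The answer is
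$$A_j=\sum_m\langle\mathbf v_{j,m},W^{(m)}\rangle.$$
If the support is empty, the answer is known to be zero and is not transmitted.

Fix the desired class $\gamma$. For $\mathcal U\cap\mathcal M_\gamma=\emptyset$ and $m\in\mathcal M_\gamma$, let
$$
g(\mathcal U,m)=\frac{w(\mathcal U)\,w(\mathcal U+m)}{\sum_{m'\in\mathcal M_\gamma}w(\mathcal U+m')},
$$
with $g(\mathcal U,m)=0$ if $w(\mathcal U)=0$. Then $\sum_{m\in\mathcal M_\gamma} g(\mathcal U,m)=w(\mathcal U)$.

Define a residual weight $w'$ on the sets that meet $\mathcal M_\gamma$. A set that meets it exactly once has a unique form $\mathcal U+m$ as above, and we put
$$w'(\mathcal U+m)=w(\mathcal U+m)-(n-1)g(\mathcal U,m).$$
This is nonnegative by (12). For a set $\mathcal T$ that meets $\mathcal M_\gamma$ at least twice, put $w'(\mathcal T)=w(\mathcal T)$.

The user performs the following steps.

1. She selects one option from the following two types.
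   - *Type I:* a pair $(\mathcal U,\theta)$ with $\mathcal U\cap\mathcal M_\gamma=\emptyset$ and $\theta\in\mathcal M_\gamma$, with probability $n\,g(\mathcal U,\theta)/Z$.
   - *Type II:* a set $\mathcal T$ meeting $\mathcal M_\gamma$, with probability $w'(\mathcal T)/Z$. She then puts $\theta=\min(\mathcal T\cap\mathcal M_\gamma)$ and $\mathcal U=\mathcal T-\theta$.
2. For each $m\in\mathcal U$, she independently draws a uniform nonzero vector and uses it as $\mathbf v_{j,m}$ for all $j$. For $m\notin\mathcal U+\theta$, she sets $\mathbf v_{j,m}=0$.
3. She independently draws the coefficients of $W^{(\theta)}$.
   - *Type I:* one uniformly chosen database receives the zero vector. The others receive the members of a uniform ordered basis of $\mathbb F^{n-1}$.
   - *Type II:* $(\mathbf v_{1,\theta},\dots,\mathbf v_{n,\theta})$ is uniform among the affinely independent $n$-tuples of nonzero vectors.

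To check Step 1, let $Z_0$ be the total weight of the sets disjoint from $\mathcal M_\gamma$. Type I has probability $nZ_0/Z$, and Type II has probability $(Z-Z_0-(n-1)Z_0)/Z$. These sum to one.

The tuples required for Type II exist. An example is $(\mathbf e_1,\dots,\mathbf e_{n-1},\alpha\mathbf e_1)$ with $\alpha\notin\{0,1\}$.

***Privacy:*** Fix a database. There are three kinds of support.

- A set $\mathcal U$ disjoint from $\mathcal M_\gamma$ occurs with probability $\sum_m g(\mathcal U,m)/Z=w(\mathcal U)/Z$.
- A set $\mathcal U+m$ meeting $\mathcal M_\gamma$ only in $m$ occurs with probability $[(n-1)g(\mathcal U,m)+w'(\mathcal U+m)]/Z=w(\mathcal U+m)/Z$.
- Any other set $\mathcal T$ occurs with probability $w'(\mathcal T)/Z=w(\mathcal T)/Z$.

Both distributions in Step 3 are invariant under $\mathrm{GL}_{n-1}(\mathbb F)$, which acts transitively on nonzero vectors. Hence, given the support, the coefficient vectors on it are independent, uniform and nonzero. The law of the query therefore depends only on $w$, and (2) holds.

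***Correctness:*** The undesired messages contribute the same term to every answer. Thus
$$A_j-A_1=\langle\mathbf v_{j,\theta}-\mathbf v_{1,\theta},W^{(\theta)}\rangle.$$
In both types, the $n$ vectors $\mathbf v_{j,\theta}$ are affinely independent. These $n-1$ differences therefore determine $W^{(\theta)}$.

***Calculation of the achievable rate:*** Each database is silent with probability $1/Z$ and otherwise sends one uniform symbol of $\mathbb F$. Hence $R=(n-1)/\big(n(1-1/Z)\big)$. ∎

To finish the proof of Theorem 1, let $x$ be a fractional cover and set
$$w(\mathcal U)=\prod_{m\in\mathcal U}(n-1)x_m.$$
The left side of (12) equals $(n-1)w(\mathcal U)\sum_{m\in\mathcal M_\gamma}x_m$, so $w$ is admissible. Since $Z=\prod_m(1+(n-1)x_m)$, Lemma 3 gives the upper bound in (5).

The indicator vector of a minimum cover gives $\kappa\le\tau$. An optimal fractional cover, together with $\ln(1+u)\le u$, gives $\kappa\le c_n\tau^*$. ∎

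**Remark 2.** With this product weight, message $m$ enters a query independently with probability $(n-1)x_m/(1+(n-1)x_m)$. For an optimal $x$, a database therefore reads at most $(n-1)\tau^*$ messages on average, regardless of $f$ and $\Gamma$.

**Example 2.** Return to the three-message system of Example 1, with $n=2$ and messages $a,b,c\in\mathbb F_3$. Give weights $1,\frac12,\frac14,0$ to the sets of sizes $0,1,2,3$, respectively. This weight is admissible, and $Z=13/4$. For the desired class $\{a,b\}$, the requests are as follows, up to a random nonzero scaling of each message and a random exchange of the databases.

| Probability | One database | Other database | Decoded |
|---|---|---|---|
| $4/13$ | nothing | $a$ | $a$ |
| $4/13$ | nothing | $b$ | $b$ |
| $2/13$ | $c$ | $a+c$ | $a$ |
| $2/13$ | $c$ | $b+c$ | $b$ |
| $1/13$ | $a+b$ | $2a+b$ | $a$ |

Each database sees the empty support with probability $4/13$, each singleton with probability $2/13$, and each pair with probability $1/13$. The same holds for the other two classes. The expected download is $18/13$ symbols, so the rate is $13/18$.

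## IV. Optimality of the Capacity Bounds

The bound $\kappa\ge\tau^*$ is attained whenever $\tau=\tau^*$. We now show that the factor $c_n$ is also optimal, even if $\tau^*$ is replaced by another efficiently computable parameter.

**Theorem 2.** *Fix $n\ge2$.*

1. *The supremum of $\kappa/\tau^*$ over all class systems equals $c_n$, whereas $\tau/\kappa$ is unbounded.*
2. *For every constant $c$ with $1\le c<c_n$, it is NP-hard to compute, from an explicitly listed class system, a number $\hat\kappa$ with $\hat\kappa\le\kappa\le c\hat\kappa$. For $c=c_n$, the choice $\hat\kappa=\tau^*$ works and is computable in polynomial time.*

### A. Proof of part 1 of Theorem 2

Let $f=tk$ for positive integers $t,k$, and let the classes be all $k$-subsets of $[f]$. Then $\tau=(t-1)k+1$. Averaging over permutations shows that $x_m=1/k$ is an optimal fractional cover, so $\tau^*=t$.

Inequality (9) with $\mathcal B=\emptyset$, together with (5), gives
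$$
(t-1)\,k\log_n\beta_k\le\kappa\le t\,k\log_n\beta_k.
$$
As $k\to\infty$, we have $k\log_n\beta_k\to c_n$. Hence $\kappa/\tau^*\to c_n$ when both $k$ and $t$ grow. If $t\ge2$ is fixed and $k$ grows, then $\tau\to\infty$ while $\kappa\le c_nt$. ∎

### B. Proof of part 2 of Theorem 2

The last assertion follows from Theorem 1 and linear programming. For hardness, we use the following standard consequence of the PCP and parallel repetition theorems [17], [18], applied to the regular 3SAT instances of [19].

**Label Cover theorem.** *For every $\delta>0$ there are finite alphabets $\Sigma_1,\Sigma_2$ for which the following problem is NP-hard. The input is a bipartite graph $(\mathcal V_1,\mathcal V_2,\mathcal E)$, regular on each side, with a map $\pi_e:\Sigma_1\to\Sigma_2$ for every edge. Labels $a_u\in\Sigma_1$ and $b_v\in\Sigma_2$ satisfy $e=(u,v)$ if $\pi_e(a_u)=b_v$. One must distinguish instances in which some labeling satisfies all edges from instances in which no labeling satisfies more than a fraction $\delta$ of them.*

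Choose $\varepsilon$, the reciprocal of a positive integer, so small that $(1-3\varepsilon)c_n>c(1+2\varepsilon)$. Put
$$\Lambda=n/\varepsilon^2,\qquad\delta=\varepsilon^2/(5\Lambda),\qquad k=|\Sigma_1|.$$
Duplicating the labels in $\Sigma_1$ does not change the value of an instance, so we may assume that $k\ge(n-1)/\varepsilon$.

***Construction:*** Define the integers
$$
s=k|\mathcal V_1|^0\,|\mathcal V_2|/\varepsilon=k|\mathcal V_2|/\varepsilon,\qquad K=s|\mathcal V_1|,\qquad N_1=(1+\varepsilon)s,\qquad N_2=k|\mathcal V_1|.
$$
Thus $N_1|\mathcal V_1|=(1+\varepsilon)K$ and $N_2|\mathcal V_2|=\varepsilon K$. There are two kinds of messages:

- *local* messages $(u,a,i)\in\mathcal V_1\times\Sigma_1\times[N_1]$;
- *shared* messages $(v,b,i)\in\mathcal V_2\times\Sigma_2\times[N_2]$.

For $u\in\mathcal V_1$ and $a\in\Sigma_1$, define the *pool*
$$
\mathcal P_{u,a}=\{(u,a,i):i\in[N_1]\}\cup\{(v,\pi_e(a),i):e=(u,v)\in\mathcal E,\ i\in[N_2]\}.
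$$
For each $u$ and each choice of one message $m_a\in\mathcal P_{u,a}$ for every $a\in\Sigma_1$, the set $\{m_a:a\in\Sigma_1\}$ is a class. Since the alphabet sizes are constants, this system can be listed in polynomial time.

***Completeness:*** Suppose that a labeling satisfies all edges. Consider the set of all messages $(u,a_u,i)$ and $(v,b_v,i)$. It contains $\mathcal P_{u,a_u}$ for every $u$, so it is a cover. By Theorem 1,
$$
\kappa\le\tau\le(1+2\varepsilon)K. \tag{13}
$$

***Soundness:*** Suppose that no labeling satisfies more than a fraction $\delta$ of the edges. Fix any protocol, and order each pool with its local messages first.

We grow a random set $\mathcal B$ from $\emptyset$. There is one phase for each $u\in\mathcal V_1$, and each phase has $ks$ steps. In every step of phase $u$, draw an independent uniform label $a\in\Sigma_1$ and proceed as follows.

- If some pool of $u$ is contained in $\mathcal B$, do nothing. The step is *idle*.
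- Otherwise, let $m_{a'}$ be the first element of $\mathcal P_{u,a'}\setminus\mathcal B$ for each $a'\in\Sigma_1$, and add $m_a$ to $\mathcal B$. The step is *active*.

Whether a step is active is determined before its label is drawn. At the start of an active step, $\{m_{a'}:a'\in\Sigma_1\}$ is a class disjoint from $\mathcal B$. Repeated elements among the $m_{a'}$ contribute only additional nonnegative increments, so (8) gives
$$
\frac1k\sum_{a'\in\Sigma_1}\Phi(\mathcal B+m_{a'})\ge\beta_k\Phi(\mathcal B).
$$
Hence $\Phi(\mathcal B)$, divided by $\beta_k$ to the power of the number of active steps so far, is a submartingale. Let $T$ be the total number of active steps. Since $\Phi\le1$,
$$
\Phi(\emptyset)\le\mathbb E\,\beta_k^{-T}. \tag{14}
$$

It remains to show that $T$ is large with overwhelming probability. Let $Y$ be the number of shared messages in the final set $\mathcal B$. Call $u$ *blocked* if its phase contains an idle step.

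*Step 1: Blocking many vertices requires many shared messages.* Suppose that at least $\varepsilon|\mathcal V_1|$ vertices are blocked. For each blocked $u$, choose $a_u$ with $\mathcal P_{u,a_u}\subseteq\mathcal B$. For $v\in\mathcal V_2$, let
$$\mathcal L_v=\{\pi_e(a_u):e=(u,v)\in\mathcal E,\ u\text{ blocked}\}.$$
Then $Y\ge N_2\sum_v|\mathcal L_v|$.

Assume that $\sum_v|\mathcal L_v|<\Lambda|\mathcal V_2|$. Then at most a fraction $\varepsilon/2$ of the lists are longer than $2\Lambda/\varepsilon$. By regularity, at least a fraction $\varepsilon/2$ of the edges join a blocked $u$ to a vertex $v$ with $|\mathcal L_v|\le2\Lambda/\varepsilon$.

Label each blocked $u$ by $a_u$, each $v$ with a nonempty list by a uniform element of $\mathcal L_v$, and all other vertices arbitrarily. The expected fraction of satisfied edges is at least $\varepsilon^2/(4\Lambda)>\delta$, a contradiction. Therefore
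$$Y\ge N_2\Lambda|\mathcal V_2|=\varepsilon\Lambda K.$$

*Step 2: Many shared messages are unlikely.* Let $X_{u,a}$ count the draws of $a$ in phase $u$, including those in idle steps. Such a draw adds a shared message only after $N_1$ earlier draws of $a$ in the same phase. Thus
$$Y\le\sum_{u,a}(X_{u,a}-N_1)^+.$$

For $\mathcal A\subseteq\Sigma_1$, the sum $\sum_{a\in\mathcal A}X_{u,a}$ is binomial with mean $s|\mathcal A|$. Since $e^\varepsilon-1\le\varepsilon(1+\varepsilon)$,
$$
\mathbb E\exp\Big(\varepsilon\sum_{a\in\mathcal A}(X_{u,a}-N_1)\Big)\le\exp\big(s|\mathcal A|(e^\varepsilon-1)-\varepsilon N_1|\mathcal A|\big)\le1.
$$
The quantity $\sum_a(X_{u,a}-N_1)^+$ is the maximum of $\sum_{a\in\mathcal A}(X_{u,a}-N_1)$ over the $2^k$ sets $\mathcal A$. Draws in different phases are independent, so
$$\mathbb E\,e^{\varepsilon Y}\le2^{k|\mathcal V_1|}\le e^K.$$
Markov's inequality now gives
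$$
\mathbb P[Y\ge\varepsilon\Lambda K]\le e^{K-\varepsilon^2\Lambda K}=e^{-(n-1)K}.
$$

*Step 3: Bounding the saving.* By Steps 1 and 2, except with probability at most $e^{-(n-1)K}$, fewer than $\varepsilon|\mathcal V_1|$ vertices are blocked. In that case $T\ge(1-\varepsilon)kK$.

Since $(n-1)/k\le\varepsilon$, we also have $k\ln\beta_k\ge(1-\varepsilon)(n-1)$. Hence (14) yields
$$
\Phi(\emptyset)\le e^{-(n-1)K}+e^{-(1-\varepsilon)^2(n-1)K}\le2e^{-(1-2\varepsilon)(n-1)K}\le e^{-(1-3\varepsilon)(n-1)K},
$$
where the last step uses $\varepsilon K\ge1$. This holds for every protocol, so
$$
\kappa\ge(1-3\varepsilon)c_nK>c(1+2\varepsilon)K. \tag{15}
$$

By (13) and (15), comparing $\hat\kappa$ with $(1+2\varepsilon)K$ decides the Label Cover instance. ∎

## V. Finer Results for Fixed Class Systems

Theorem 1 used only product weights. With a suitable general weight, the scheme of Lemma 3 has an asymptotically optimal saving for each individual class system.

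Let $z(\mathcal H)$ be the minimum of $\sum_{|\mathcal U|=\tau}\mu(\mathcal U)$ over all $\mu:2^{[f]}\to\mathbb R_{\ge0}$ such that $\mu(\emptyset)=1$, $\mu(\mathcal U)=0$ for $|\mathcal U|>\tau$, and
$$
\sum_{m\in\mathcal M_\gamma}\mu(\mathcal U+m)\ge\mu(\mathcal U)\qquad\text{whenever }\mathcal U\cap\mathcal M_\gamma=\emptyset. \tag{16}
$$
This linear program does not depend on $n$. The indicator function of the subsets of a minimum cover is feasible, so $z(\mathcal H)\le1$. By (16), every set of positive weight and size below $\tau$ has a one-element extension of positive weight. Hence $z(\mathcal H)>0$.

**Theorem 3.** *For every fixed class system, as $n\to\infty$,*
$$
C=1-\frac1n+\frac{1+o(1)}{z(\mathcal H)\,n^{\tau}}.
$$

**Theorem 4.** *For $f=3$, classes $\{1,2\},\{1,3\},\{2,3\}$, and every $n\ge2$,*
$$
C=\frac{3n^2+1}{3n(n+1)}.
$$

The latter value exceeds the rate $n/(n+1)$ of PIR on a minimum cover for every $n\geq2$. The converse of Theorem 3 needs one more lemma, which is proved in Appendix C.

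**Lemma 4.** *If $\Phi(\emptyset)\ge0$, then $\sum_{|\mathcal B|=\tau}\Phi(\mathcal B)\le1+2^f(\Gamma+1)/n$.*

### A. Proof of Theorem 3

By (4), it suffices to prove that $n^\tau\Delta\to1/z(\mathcal H)$.

For achievability, let $\mu$ be optimal. The weight $w(\mathcal U)=(n-1)^{|\mathcal U|}\mu(\mathcal U)$ is admissible and has $Z=(z(\mathcal H)+O(1/n))\,n^\tau$. Lemma 3 gives $\liminf n^\tau\Delta\ge1/z(\mathcal H)$.

For the converse, choose for each $n$ a protocol whose function $\Phi_n$ satisfies $\Phi_n(\emptyset)\ge(1-1/n)\Delta$. By Theorem 1, $\Phi_n(\emptyset)\ge n^{-\tau}/2$. Define
$$
\mu_n(\mathcal B)=\frac{\Phi_n(\mathcal B)}{(n-1)^{|\mathcal B|}\,\Phi_n(\emptyset)}\ge0.
$$
Then $\mu_n(\emptyset)=1$, and (8) shows that $\mu_n$ satisfies (16).

For $|\mathcal B|\le\tau$, inequality (9) with $k=f$ gives $\mu_n(\mathcal B)\le2f^\tau(n/(n-1))^\tau$. For $|\mathcal B|>\tau$, the bound $\Phi_n\le1$ gives $\mu_n(\mathcal B)=O(1/n)$. The sequence $(\mu_n)$ is therefore bounded, and all its limit points are feasible for the linear program. By Lemma 4,
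$$
z(\mathcal H)\le\liminf_{n\to\infty}\sum_{|\mathcal B|=\tau}\mu_n(\mathcal B)\le\liminf_{n\to\infty}\frac{1}{(n-1)^\tau\Phi_n(\emptyset)}.
$$
Hence $\limsup n^\tau\Delta\le1/z(\mathcal H)$. ∎

### B. Proof of Theorem 4

For achievability, put $w(\mathcal U)=((n-1)/2)^{|\mathcal U|}$ for $|\mathcal U|\le2$, and $w([3])=0$. This weight is admissible, and $Z=(3n^2+1)/4$.

For the converse, let $\Phi_i$ be the average of $\Phi$ over the sets of size $i$. Averaging (8) over the three classes gives $\Phi_1\ge\beta_2\Phi_0$ and $\Phi_2\ge\beta_2\Phi_1$, where $\beta_2=(n+1)/2$.

Fix a class and an outcome $\omega$. Let $\theta$ be the decoded index, $\theta'$ the other member of the class, and $m$ the remaining index. Applying parts 2, 3 and 1 of Lemma 1, in that order, gives
$$
\begin{aligned}
1&\ge\phi_\omega(\{\theta,\theta'\})+\phi_\omega(\{\theta,m\})-\phi_\omega(\{\theta\})\\
&\ge\phi_\omega(\{\theta,\theta'\})+n\phi_\omega(\{m\})-\phi_\omega(\{\theta\})\\
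&\ge\phi_\omega(\{\theta,\theta'\})+n\phi_\omega(\{m\})-\phi_\omega(\{\theta\})-\phi_\omega(\{\theta'\})+\phi_\omega(\emptyset).
\end{aligned}
$$
The last line is symmetric in $\theta$ and $\theta'$. Averaging over $\omega$ and over the three classes therefore yields
$$
1\ge\Phi_2+(n-2)\Phi_1+\Phi_0\ge\big(\beta_2^2+(n-2)\beta_2+1\big)\Phi_0=\frac{3n^2+1}{4}\,\Phi_0.
$$
Thus $\Delta=4/(3n^2+1)$, and (4) gives the stated capacity. ∎

## VI. Conclusion

With overlapping classes, pliability can achieve more than PIR on a set of representatives. For a fixed number $n\ge2$ of noncolluding databases, the fractional covering number determines the effective number of messages within a factor $(n-1)/\ln n$. No polynomial-time method guarantees a smaller constant factor unless P $=$ NP.

We determined the exact capacity when $\tau=\tau^*$ and for three messages classified by pairs. We also found its leading behavior for every fixed class system as $n\to\infty$. The exact capacity of a general class system at finite $n$ remains open. So do the extensions to several desired messages, to colluding databases, and to users who do not know how the classes overlap.

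## Appendix A: Proof of Lemma 1

Fix $\omega$, and write $A_j=a_j(q_j,W^{[f]})$. Since the user's tuple is independent of the messages, conditioning on $\omega$ does not change their law.

Part 1 holds because conditioning cannot increase entropy and each answer is a function of $W^{[f]}$.

For part 2, let $m\notin\mathcal B$. The increment is a positive multiple of
$$
\sum_jI(A_j;W^{(m)}|W^{\mathcal B})=\sum_j\big[L-H(W^{(m)}|A_j,W^{\mathcal B})\big],
$$
which is nondecreasing in $\mathcal B$.

For part 3, let $\theta\notin\mathcal B$. Then
$$
\begin{aligned}
\sum_jH(A_j|W^{\mathcal B})&\ge H(A_1,\dots,A_n|W^{\mathcal B})\\
&\overset{(a)}{=}L+H(A_1,\dots,A_n|W^{\mathcal B+\theta})\\
&\overset{(b)}{\ge}L+\frac1n\sum_jH(A_j|W^{\mathcal B+\theta}).
\end{aligned}
$$
Step (a) holds because $W^{(\theta)}$ is independent of $W^{\mathcal B}$ and, by (3), is a function of the answers. Step (b) holds because a joint entropy is at least each marginal entropy. Multiplying by $(1-1/n)/L$ gives
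$$1-\phi_\omega(\mathcal B)\ge1-\frac1n+\frac1n\big(1-\phi_\omega(\mathcal B+\theta)\big),$$
which is the claim.

For part 4, the $j$th summand in (7) depends on $\omega$ only through $q_j$. By (2), its expectation does not depend on $\gamma$. For $\mathcal B=\emptyset$, these expectations sum to $D$. ∎

## Appendix B: Proof of Lemma 2

Let $\mathcal B\cap\mathcal M_\gamma=\emptyset$, and let $\omega$ be an outcome of $\Omega^{(\gamma)}$. Then $\theta\notin\mathcal B$, so parts 1 and 3 of Lemma 1 give
$$
\sum_{m\in\mathcal M_\gamma}\big[\phi_\omega(\mathcal B+m)-\phi_\omega(\mathcal B)\big]\ge\phi_\omega(\mathcal B+\theta)-\phi_\omega(\mathcal B)\ge(n-1)\phi_\omega(\mathcal B).
$$
Taking expectations proves (8).

We prove (9) by downward induction on $|\mathcal B|$. For $|\mathcal B|=\tau$, it says that $\Phi(\mathcal B)\le1$. If $|\mathcal B|<\tau$, then $\mathcal B$ misses some class. The sum in (8) has at most $k$ terms, all nonnegative. Hence some $m$ in that class satisfies $\Phi(\mathcal B+m)\ge\beta_k\Phi(\mathcal B)$. Applying the induction hypothesis to $\mathcal B+m$ completes the proof. ∎

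## Appendix C: Proof of Lemma 4

For a query $q$ to database $j$, define
$$
\psi_{j,q}(\mathcal B)=\frac{1-1/n}{L}\,I\big(a_j(q,W^{[f]});W^{\mathcal B}\big),\qquad
d_\gamma(j,q)=\min_{m\in\mathcal M_\gamma}\psi_{j,q}([f]-m).
$$
The function $\psi_{j,q}$ is nonnegative and nondecreasing, and
$$\phi_\omega(\mathcal B)=\phi_\omega(\emptyset)+\sum_j\psi_{j,q_j}(\mathcal B).$$

Let $Q_j$ have the common query law in (2). We may compute the expectation of $d_\gamma(j,Q_j)$ with $\gamma$ as the desired class. Choosing $m=\theta$ in the minimum and using part 3 of Lemma 1 gives
$$
\sum_j\mathbb E\,d_\gamma(j,Q_j)\le\mathbb E\,\phi_{\Omega^{(\gamma)}}\big([f]-\theta^{(\gamma)}\big)-\Phi(\emptyset)\le\frac1n. \tag{17}
$$

Now fix $(j,q)$, and choose a minimizer in $d_\gamma(j,q)$ for each $\gamma$. These minimizers form a cover, which has at least $\tau$ elements. Hence at most one set of size $\tau$ contains all of them. Every other set $\mathcal B$ of size $\tau$ omits a minimizer, and so satisfies $\psi_{j,q}(\mathcal B)\le\sum_\gamma d_\gamma(j,q)$. Therefore
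$$
\sum_{|\mathcal B|=\tau}\psi_{j,q}(\mathcal B)\le\psi_{j,q}([f])+2^f\sum_\gamma d_\gamma(j,q).
$$

Take expectations and sum over $j$. Since $\sum_j\mathbb E\,\psi_{j,Q_j}([f])=1-\Phi(\emptyset)\le1$, inequality (17) gives
$$
\sum_{|\mathcal B|=\tau}\Phi(\mathcal B)\le2^f\Phi(\emptyset)+1+2^f\Gamma/n.
$$
Finally, $\Phi(\emptyset)\le n^{-\tau^*}\le1/n$ by Theorem 1. ∎
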